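# How Little Does Graph State Space Convolution Need to Count Paths and Cycles?

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting small substructures is a standard test of the expressive power of graph neural networks. Huang, Miao and Li (2024) showed that their Graph State Space Convolution (GSSC) counts 3-paths and 3-cycles at each node, and counts 4-paths and 4-cycles once a selection mechanism is added. Their proof quotes formulas for the paths between pairs of nodes and simulates them term by term. We give a short, self-contained proof that only tracks where a path starts. It yields a stronger result: one linear GSSC network computes all four counts exactly on all graphs, and selection is unnecessary. Like the original proof, ours takes the positional encodings from the full adjacency spectrum. We show separately that the statement is false if the normalized Laplacian is used instead.

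## 1 Introduction

Paths and cycles carry much of the structure of molecular and social graphs. Message Passing Neural Networks (MPNNs), however, cannot count even triangles (Chen et al., 2020). Substructure counting has therefore become a common way to certify that an architecture goes beyond message passing.

GSSC (Huang et al., 2024) adapts state space models to graphs. Its main theoretical guarantee, Proposition 3.3 of that paper, concerns the paths that start at a node and the cycles that pass through it. It asserts that plain GSSC counts both for length 3, and that selective GSSC counts both for length 4.

The only proof we know is the original one. It imports five matrix formulas, with eighteen terms in all, from Perepechko and Voropaev (2009). Besides the convolution itself, it uses nonlinear networks to multiply features and data-dependent positional encodings to multiply matrices entrywise. Much of this effort comes from recording both endpoints of a path, although the statement asks about only one. In this work:

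- We count paths from their starting node alone. A path from a neighbor of $u$ extends to a path from $u$ unless it already visits $u$. The resulting corrections use only operations that a GSSC layer already has.
- This gives a complete proof with no imported formula, no nonlinearity and no entrywise matrix product (Proposition 3.1). It covers GSSC both with and without selection.
- We resolve a mismatch in the source, which defines GSSC with normalized Laplacian eigenpairs but proves its theorem with adjacency eigenpairs. With the former, all four counting claims fail (Proposition 3.2). Our main proof does not depend on this result.

## 2 Preliminaries

**Graphs, Paths and Cycles.** Graphs are finite, simple and undirected, with $n$ nodes, adjacency matrix $A$ and degree matrix $D$. A $k$-path is a sequence of $k+1$ distinct nodes in which consecutive nodes are adjacent. Let $\pi_k(u)$ be the number of $k$-paths starting at $u$. Let $\gamma_k(u)$ be the number of *oriented* $k$-cycles through $u$, so that $u$ lies on $\gamma_k(u)/2$ cycles of length $k$. We regard $\pi_k$ and $\gamma_k$ as vectors in $\mathbb R^n$.

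**Graph State Space Convolution.** Take a symmetric graph matrix with eigenvalues $\Lambda=(\lambda_1,\dots,\lambda_n)$ and orthogonal eigenvector matrix $V$. Let $p_u$ be row $u$ of $V$, written as a column. The positional encoding of $u$ is

$$z_u=[\phi_1(\Lambda)\odot p_u,\ \dots,\ \phi_m(\Lambda)\odot p_u]\in\mathbb R^{n\times m},$$

where the $\phi_\ell$ are permutation equivariant functions. A layer sends features $x_u\in\mathbb R^m$ to

$$h_u=\sum_v\langle z_uW_q,z_vW_k\rangle\odot W_ox_v+\langle z_uW_{sq},z_uW_{sk}\rangle\odot W_sx_u. \tag{1}$$

The weights are $m\times m$ matrices, and inner products are taken column by column. A *selective* layer first replaces each $z_u$ in Eq. (1) by

$$\tilde z_u=\sum_v\langle z_uW_{dq},z_vW_{dk}\rangle\odot\big((z_v\odot x_v)W_{dv}\big). \tag{2}$$

Huang et al. print $z_u\odot x_u$ in this definition and use $z_v\odot x_v$ in their proof. Our results hold for both versions.

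**Counting.** A network *counts* a substructure if, on the all-ones input, one of its output coordinates equals the count at every node. We speak of *adjacency encodings* when $(\Lambda,V)$ is a full eigendecomposition of $A$. This is the setting of the original proof, which rests on identities such as $(A^2)_{uv}=\langle\Lambda\odot p_u,\Lambda\odot p_v\rangle$.

**Notation.** The symbol $\odot$ is the entrywise product, with a vector in $\mathbb R^m$ repeated along the rows of an $n\times m$ matrix. The all-ones vector is $\mathbf 1$, and $e_1,e_2,\dots$ are the standard basis vectors. A *channel* is the vector in $\mathbb R^n$ formed by one feature coordinate. We write $D_j$ for the diagonal matrix with entries $(A^j)_{uu}$, the numbers of closed walks of length $j$. Thus $D_0=I$ and $D_2=D$.

## 3 Counting with Linear GSSC

### 3.1 From Node Pairs to Single Nodes

With powers of the eigenvalues as the functions $\phi_\ell$, the first term of Eq. (1) multiplies a channel by $A$, and the second multiplies a channel by $D_j$. Our key observation is that these operations generate all four counts from $\mathbf 1$:

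$$
\begin{aligned}
\pi_1&=A\mathbf 1,\\
\pi_2&=A\pi_1-\pi_1,\\
\gamma_3&=D_3\mathbf 1,\\
\gamma_4&=D_4\mathbf 1-D\pi_1-\pi_2,\\
\pi_3&=A\pi_2-(D-I)\pi_1-\gamma_3,\\
\pi_4&=A\pi_3-(D-I)\pi_2-(D-3I)\gamma_3-\gamma_4.
\end{aligned}\tag{3}
$$

Whenever two counts are multiplied here, one of them is the degree. Since $D=D_2$, the layer performs that multiplication itself.

### 3.2 Expressive Power

The following result contains both parts of Proposition 3.3 of Huang et al. (2024). Its entire proof, including Eq. (3), is Appendix A.1.

**Proposition 3.1 (Counting paths and cycles).** *With adjacency encodings, a fixed stack of GSSC layers with no activation functions counts 3-paths, 3-cycles, 4-paths and 4-cycles exactly on every graph. This holds both with and without selection.*

### 3.3 Extensions and Discussions

**Size of the Network.** Three plain layers of width five suffice. The proof of Proposition 3.1 shows, by linearity in $W_q$, that a channel can output $f(A)y+D_jy'$. Here $\deg f\le4$, $j\le4$, and $y,y'$ are linear combinations of input channels. Regrouping Eq. (3) gives the following network.

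| Layer | Output channels |
|---|---|
| 1 | $\pi_1,\quad \pi_2=(A^2-A)\mathbf 1,\quad \gamma_3,\quad r=(A^3-A^2+A)\mathbf 1-D_3\mathbf 1,\quad s=(A-A^2)\mathbf 1+D_4\mathbf 1$ |
| 2 | $\gamma_3,\quad \gamma_4=s-D\pi_1,\quad \pi_3=r-D\pi_1,\quad t=\pi_2+3\gamma_3-s+D(\pi_1-\pi_2-\gamma_3)$ |
| 3 | $\gamma_3/2,\quad \gamma_4/2,\quad \pi_3,\quad \pi_4=A\pi_3+t$ |

**Truncated Encodings.** In practice GSSC keeps only $d$ eigenpairs, whereas both proofs use all of them. No fixed $d$ suffices. Compare $d$ disjoint copies of $K_{3,3}$ with $d$ disjoint triangular prisms. Both graphs are 3-regular and have the same $d$ highest adjacency (lowest Laplacian) eigenpairs, given by the component indicators. Only the second has triangles.

**Normalized Laplacian Encodings.** Adjacency encodings also cannot be exchanged for those in the original definition of GSSC.

**Proposition 3.2.** *Take the encodings in every layer from a full eigendecomposition of $L=I-D^{-1/2}AD^{-1/2}$. Then plain GSSC counts neither 3-paths nor 3-cycles, and selective GSSC counts neither 4-paths nor 4-cycles. This remains true if arbitrary node-wise maps and message passing layers are added.*

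## 4 Related Works

**Formulas for Paths and Cycles.** Counting short cycles by removing degenerate closed walks is classical (Harary and Manvel, 1971), and our formulas for $\gamma_3$ and $\gamma_4$ are standard. Extending by an edge and subtracting the failures is the usual way to count non-backtracking walks. Formulas for paths between pairs of nodes appear in Perepechko and Voropaev (2009) and Jokić and Van Mieghem (2022). Piquenot et al. (2024) give more efficient ones, which still use entrywise matrix products. We claim no new counting technique. Our point is that the single-endpoint recursion stays within the linear operations of GSSC.

**Closed Walks in Graph Neural Networks.** The closest work is Huang et al. (2024), from which we take the observation that GSSC kernels express $A^j$ and its diagonal. Li et al. (2019) had already combined multiplication by $A$ and by $D_3$ in one layer. Kanatsoulis and Ribeiro (2022) use diagonals of adjacency powers as features. Peltonen et al. (2026) estimate diagonal and off-diagonal entries by random probing to count cycles of length up to five in a different architecture.

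**Cospectral Graphs.** The counterexamples for Proposition 3.2 combine two known devices. One is the splitting of the spectrum of a 2-lift (Bilu and Linial, 2006). The other is the use of twin nodes and scaling for the normalized Laplacian (Butler, 2015).

## 5 Conclusion and Limitations

The counting theorem for GSSC follows from extending paths by one edge, and it needs neither selection nor nonlinearities. As with the original result, it concerns full adjacency encodings and the existence of suitable weights. It does not address what is learned in training or how well truncated encodings approximate the counts.

## A Deferred Proofs

### A.1 Proof of Proposition 3.1

**Proposition 3.1.** *With adjacency encodings, a fixed stack of GSSC layers with no activation functions counts 3-paths, 3-cycles, 4-paths and 4-cycles exactly on every graph. This holds both with and without selection.*

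*Proof.* We first verify Eq. (3) at a node $u$ of degree $\delta=\pi_1(u)=(A\mathbf 1)(u)$.

**Cycles.** A closed walk $(u,a,b,u)$ is an oriented triangle, so $(A^3)_{uu}=\gamma_3(u)$. A closed walk $(u,a,b,c,u)$ has $b=u$, or has $b\ne u$ and $a=c$, or is an oriented 4-cycle. Hence $(A^4)_{uu}=\delta^2+\pi_2(u)+\gamma_4(u)$.

**Paths.** The number $(A\pi_k)(u)$ counts the $k$-paths that start at a neighbor $v$ of $u$. Prepending $u$ matches those that avoid $u$ with the $(k+1)$-paths from $u$. We sort the others by the position of $u$.

| $k$ | Path | Number | How to choose it |
|---|---|---|---|
| 1 | $(v,u)$ | $\delta$ | a neighbor of $u$ |
| 2 | $(v,u,a)$ | $(\delta-1)\delta$ | two distinct neighbors |
| 2 | $(v,a,u)$ | $\gamma_3(u)$ | an oriented triangle |
| 3 | $(v,u,a,b)$ | $(\delta-1)\pi_2(u)-\gamma_3(u)$ | a path $(u,a,b)$ and a neighbor $v\ne a$, excluding $v=b$ |
| 3 | $(v,a,u,b)$ | $(\delta-2)\gamma_3(u)$ | an oriented triangle and a third neighbor $b$ |
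| 3 | $(v,a,b,u)$ | $\gamma_4(u)$ | an oriented 4-cycle |

Subtracting these numbers from $(A\pi_k)(u)$ gives the remaining lines of Eq. (3).

**Layers.** Set $\phi_{i+1}(\Lambda)=(\lambda_1^i,\dots,\lambda_n^i)$, with $\phi_1=\mathbf 1$. Column $i+1$ of $z_u$ and column $1$ of $z_v$ then have inner product $(A^i)_{uv}$. Let the $\ell$-th columns of $W_q,W_k,W_{sq},W_{sk}$ be $e_{i+1},e_1,e_{j+1},e_1$, where $0\le i,j\le4$. By Eq. (1), output channel $\ell$ is

$$A^iy+D_jy',$$

where $y$ and $y'$ are the linear combinations of input channels given by row $\ell$ of $W_o$ and $W_s$. These choices are independent for different $\ell$, and $i=0$, $y'=0$ allows copying. So a layer can write $y$, $Ay$ or $D_jy$ into a spare channel while keeping the others. Starting from $\mathbf 1$, evaluate Eq. (3) in order and halve $\gamma_3$ and $\gamma_4$. No parameter depends on the graph.

**Selection.** Keep channels $1,\dots,5$ equal to $\mathbf 1$ throughout. Let every column of $W_{dq}$ and $W_{dk}$ be $e_1$, and let $W_{dv}=I$. Only $v=u$ contributes to Eq. (2), so $\tilde z_u=z_u\odot x_u$ in either version. This agrees with $z_u$ in the first five columns, which are the only ones used above. ∎

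### A.2 Proof of Proposition 3.2

**Proposition 3.2.** *Take the encodings in every layer from a full eigendecomposition of $L=I-D^{-1/2}AD^{-1/2}$. Then plain GSSC counts neither 3-paths nor 3-cycles, and selective GSSC counts neither 4-paths nor 4-cycles. This remains true if arbitrary node-wise maps and message passing layers are added.*

*Proof.* We construct pairs of graphs with equal network outputs and different counts.

**The graphs.** Let $S$ be a symmetric $\{0,\pm1\}$ matrix with zero diagonal and $S^2=cI$, where $c>0$. Choose multiplicities $\mu_i\in\{1,2\}$ and an integer $\kappa$ such that all the numbers $\rho_i=\kappa\mu_i-\sum_j|S_{ij}|\mu_j$ are nonnegative. For each index $i$, the graph $G(S)$ has two classes of nodes:

- A *core class* of nodes $(i,a,s)$, with $1\le a\le\mu_i$ and $s=\pm1$. Nodes $(i,a,s)$ and $(j,b,s')$ are adjacent exactly when $S_{ij}=ss'$.
- A *padding class* of $\rho_i$ nodes, each adjacent precisely to the nodes of core class $i$.

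A node of core class $i$ has $|S_{ij}|\mu_j$ neighbors in core class $j$, and so has degree $\kappa\mu_i$.

Let $S'$ be another such matrix with the same support, and use the same $\mu$ and $\kappa$. Call a channel *common* if it is constant on each class and equal on $G(S)$ and $G(S')$. We claim that all channels of a plain network are common. We claim the same for a selective network when the support of $S$ is a triangle-free graph.

The input is common. Node-wise maps preserve this property. So does message passing, because neighbor counts between classes are constant and agree in the two graphs. It remains to treat a GSSC layer.

**The kernels.** Define $Q$ by $Q_{(i,a,s),i}=s/\sqrt{2\mu_i}$, with all other entries zero. Then $Q^\top Q=I$, and $Q^\top x=0$ for every common $x$. The adjacency entry between core nodes is $(|S_{ij}|+ss'S_{ij})/2$. Hence

$$N:=I-L=N_0+Q(S/\kappa)Q^\top,$$

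where $N_0$ is the same in both graphs and its entries depend only on the classes of the two nodes. In particular, $N_0Q=0$. Both $S$ and $S'$ have trace zero and square $cI$, so the two matrices $N$ have the same spectrum.

By equivariance, each $\phi_\ell(\Lambda)$ has equal entries at equal eigenvalues. By interpolation, each coordinate of $\langle z_uW,z_vW'\rangle$ is therefore $f(N)_{uv}$, for a polynomial $f$ shared by both graphs. Substituting Eq. (2) shows that each selective kernel is a linear combination of matrices

$$K=f(N)\,X\,g(N)\,X'\,h(N),$$

where $f,g,h$ are shared polynomials and $X,X'$ are diagonal matrices of common channels. A plain kernel is the case $X=X'=I$, $g=h=1$.

We have $XQ=Q\bar X$, where the diagonal matrix $\bar X$ lists the values on the core classes, and likewise for $X'$. Thus $N$, $N_0$, $X$ and $X'$ preserve the range of $Q$ and its orthogonal complement. Comparing on these two subspaces gives

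$$K=K_0+Q(B-B_0)Q^\top,\qquad B=f(S/\kappa)\,\bar X\,g(S/\kappa)\,\bar X'\,h(S/\kappa).$$

Here $K_0$ is $K$ with $N$ replaced by $N_0$, and $B_0$ is $B$ with $S$ replaced by $0$.

Eq. (1) uses a kernel only through its action on channels and through its diagonal. The matrix $K_0$ is shared by both graphs and is invariant under permutations within classes. Hence $Kx=K_0x$ is common whenever $x$ is. The diagonal of $K$ is also common, provided that the diagonal of $B$ is the same for $S$ and $S'$.

Since $S^2=cI$, every polynomial in $S/\kappa$ reduces to $\alpha I+\beta S$, with the same coefficients for $S'$. In the plain case this gives $B_{ii}=\alpha$. In the selective case, $B_{ii}$ is a sum over closed walks of length at most three in the support of $S$. If there are no triangles, only lengths zero and two occur, so signs enter only as $S_{ij}^2$.

Finally, in the printed version of Eq. (2), the factor $f(N)X$ becomes the diagonal matrix of $(f(N)\mathbf 1)\odot x$. This channel is common by the plain case, so those kernels also have the form $K$. The claim follows.

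**3-cycles and 3-paths.** Let $S$ be the Paley conference matrix indexed by $\{\infty\}\cup\mathbb Z_5$. For $j,k\in\mathbb Z_5$, it has $S_{\infty j}=1$, $S_{jk}=1$ if $j-k=\pm1$, and $S_{jk}=-1$ if $j-k=\pm2$. Then $S^2=5I$. Take $S'=-S$, $\kappa=7$, $\mu_0=\mu_1=2$, and all other multiplicities $1$.

The node $u=(\infty,1,+1)$ has no padding neighbors. Its triangle counts in the two graphs are

$$\sum_{j\in\mathbb Z_5}\mu_j\mu_{j+1}=10\qquad\text{and}\qquad\sum_{j\in\mathbb Z_5}\mu_j\mu_{j+2}=9.$$

Since $\pi_1$ and $\pi_2$ are common, Eq. (3) shows that $\pi_3(u)$ differs as well.

**4-cycles and 4-paths.** Let $H$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere, and put

$$S=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}.$$

Then $S^2=4I$, and the support of $S$ is bipartite. Obtain $S'$ by exchanging rows 2 and 3 of $H$. The indices of $S$ are the row and column positions of $H$. Give multiplicity $2$ to row 2 and to columns 1 and 2, give multiplicity $1$ to the rest, and take $\kappa=6$.

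Let $u=(\text{row }1,1,+1)$. It lies on $\sum_{w\ne u}\binom{q_w}{2}$ cycles of length four, where $q_w$ is the number of common neighbors of $u$ and $w$. Only the core nodes of rows 2, 3 and 4 can contribute differently in the two graphs.

For $w=(\text{row }j,a,\pm1)$, the two values of $q_w$ are the total multiplicities of the columns where rows $1$ and $j$ agree and disagree. In $H$ these rows disagree exactly in columns $1$ and $j$. The two signs together therefore contribute $\binom22+\binom42=7$ for $j=2$, and $2\binom32=6$ for $j=3,4$. The totals are $2\cdot7+6+6=26$ in $G(S)$ and $2\cdot6+7+6=25$ in $G(S')$, so $\gamma_4(u)$ differs.

Both graphs are bipartite, so $\gamma_3=0$ and $\pi_3$ is common. By Eq. (3), $\pi_4(u)$ differs too. ∎
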